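# Sharp Sup-norm Embeddings and Learning Rates for Stationary Kernels on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for kernel methods commonly rest on two hypotheses: decay of the eigenvalues, and a sup-norm inequality known as the embedding property. The second has been verified only for special kernels. We determine how much of it follows from the first for an arbitrary stationary kernel on a bounded domain in $\mathbb R^d$. If the eigenvalues are $O(j^{-1/s})$, the inequality holds with exponent $\gamma s/(1-s+\gamma s)$, where $\gamma=(d+1)/2$ on smooth domains and $\gamma=d$ on polytopes. For radial kernels in dimension $d\ge2$, these values become $1$ and $d/(d-1)$. None of the four can be lowered. In particular, the embedding hypothesis is redundant on an interval and for radial kernels on smooth domains. We derive the resulting learning rates and show that their exponents are minimax optimal in the worst case over each class of kernels.

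## 1 Introduction

The complexity of a reproducing kernel Hilbert space (RKHS) $\mathcal H$ under an input distribution $\Pi$ is usually described by an eigenvalue bound $\mu_j\lesssim j^{-1/s}$ with $0<s<1$. Many analyses need a second condition,

$$
\|f\|_\infty\le C_1\|f\|_{L_2(\Pi)}^{1-\alpha}\|f\|_{\mathcal H}^{\alpha}\qquad(f\in\mathcal H).\tag{1}
$$

Every bounded kernel satisfies (1) with $\alpha=1$, and $\alpha=s$ is the best one can hope for. Steinwart, Hush and Scovel (2009) used (1) to obtain optimal rates for regularized least squares. The same exponent controls the known guarantees for regression with targets outside the RKHS (Fischer and Steinwart, 2020; Zhang, Li and Lin, 2024), multi-pass stochastic gradient descent (Pillaud-Vivien, Rudi and Bach, 2018), and uniform Nyström subsampling (Bach, 2013; Rudi, Camoriano and Rosasco, 2015).

The ideal exponent is known to be available for Sobolev spaces, for kernels with uniformly bounded eigenfunctions, and for invariant kernels on the whole torus or sphere; see Zhang, Li and Lin (2024). This list leaves out general stationary kernels on domains with a boundary, where the eigenfunctions are unknown and the spectral measure may be singular. To our knowledge, whether eigenvalue decay implies (1) with $\alpha=s$ for these kernels has been open even on an interval.

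We settle this question and find the correct exponent when the answer is negative. It has the form

$$
\alpha(\gamma):=\frac{\gamma s}{1-s+\gamma s},
$$

where $\gamma\ge1$ depends on the shape of the domain and the symmetry of the kernel. Note that $\alpha(1)=s$. The paper establishes the following.

- **The sharp exponent.** We find the best $\gamma$ for stationary kernels and for radial kernels, on smooth domains and on polytopes. On any convex domain, $\alpha(\gamma)$ is valid for all stationary kernels if and only if every cap of depth $h$ has volume $\gtrsim h^\gamma$.
- **The learning rate.** For targets of smoothness $\beta\le1$ relative to the RKHS, the worst-case minimax exponent is $\beta/\max\{\beta+s,\alpha(\gamma)\}$, and kernel ridge regression attains it. The classical rate $n^{-\beta/(\beta+s)}$ therefore holds for every stationary kernel on an interval, but can be unattainable for a radial kernel on a square.
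- **The information gain.** For every stationary kernel, the eigenvalues alone bound the maximal information gain. No condition on the eigenfunctions is needed.

## 2 Preliminaries

This section fixes the setting and defines the spectral and geometric quantities in our bounds.

### 2.1 Formulation

Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set and $\Pi$ a probability distribution on it. A continuous real positive semidefinite kernel $k$ on $\mathbb R^d$ is *stationary* if it depends only on $x-y$, and *radial* if it depends only on $|x-y|$. The two notions coincide for $d=1$. By Bochner's theorem, a stationary kernel has the form

$$
k(x,y)=\int e^{i\xi\cdot(x-y)}\,d\nu(\xi)
$$

for a finite measure $\nu$, its spectral measure.

Let $\mathcal H$ be the RKHS of $k$ on $\mathbb R^d$, and put $k_x=k(x,\cdot)$. We write $\|f\|_2$ for the $L_2(\Pi)$-norm and $\|f\|_\infty$ for the supremum over $\Omega$. The RKHS on $\Omega$ carries the quotient norm, so (1) has the same meaning for either space. Let $T$ be the integral operator of $k$ on $L_2(\Pi)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $\phi_j$.

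In the regression problem we observe $n$ independent pairs with $x_i\sim\Pi$ and $y_i=f^*(x_i)+\epsilon_i$, where $\mathrm E[\epsilon_i\mid x_i]=0$ and $\mathrm E[\epsilon_i^2\mid x_i]\le\sigma^2$. The target belongs to

$$
\mathcal F_\beta:=\{T^{\beta/2}g:\ \|g\|_2\le1\}.
$$

The case $\beta=1$ corresponds to the unit ball of $\mathcal H$, and $\beta<1$ is the misspecified case. Kernel ridge regression is

$$
\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2 .
$$

### 2.2 Notations and Assumptions

**Assumption 1 (Basic Assumption).** The kernel is stationary with $k(x,x)\le1$, and $\Pi$ has a density between two constants $0<\pi_-\le\pi_+<\infty$ on $\Omega$.

**Assumption 2 (Eigenvalue Decay).** For some $0<s<1$ and $c_0>0$, we have $\mu_j\le c_0j^{-1/s}$ for all $j$.

Assumption 1 is in force throughout. Constants may depend on the domain, on $\pi_\pm$, on $c_0$ and on the exponents. In the upper bounds they do not otherwise depend on the kernel.

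For $\lambda,p>0$, define

$$
\|f\|_\lambda^2:=\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2,\qquad 
\tau_\lambda(x):=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\lambda^2},\qquad 
G(p):=\sum_j\log(1+p\mu_j).
$$

The mean of the leverage function $\tau_\lambda$ under $\Pi$ is the effective dimension $N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$. Its supremum over $\Omega$ is denoted by $N_\infty(\lambda)$. The inequalities $\frac t{1+t}\le\log(1+t)\le\frac t{1+t}(1+\log(1+t))$ give

$$
N(\lambda)\le G(1/\lambda)\le N(\lambda)\bigl(1+\log(1+1/\lambda)\bigr).\tag{2}
$$

Assumption 2 is equivalent to

$$
G(p)\lesssim p^s\qquad(p>0).\tag{3}
$$

Indeed, it implies $G(p)\le(c_0p)^s\int_0^\infty\log(1+t^{-1/s})\,dt$. The converse follows from $j\log2\le G(1/\mu_j)$.

Similarly, (1) is equivalent to

$$
N_\infty(\lambda)\lesssim\lambda^{-\alpha}\qquad(\lambda>0).\tag{4}
$$

Young's inequality turns (1) into $\|f\|_\infty\le C_1\lambda^{-\alpha/2}\|f\|_\lambda$, as in Suzuki, Tomioka and Sugiyama (2011). For the converse, take $\lambda=\|f\|_2^2/\|f\|_{\mathcal H}^2$. Since $j/2\le N(\mu_j)\le N_\infty(\mu_j)$, inequality (1) forces $\mu_j\lesssim j^{-1/\alpha}$.

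The infimum of the valid exponents in (1) equals the *embedding index*, which is the infimum of all $a$ for which $\sum_j\mu_j^a\phi_j^2$ is bounded. To see this, sum the bound $\sum_{\mu_j\ge\lambda}\phi_j(x)^2\le2\tau_\lambda(x)$ over dyadic $\lambda$. The other direction follows from the Cauchy–Schwarz and Hölder inequalities.

We now turn to geometry. For a bounded open set $K$, a unit vector $w$ and $h>0$, let

$$
\mathrm{Cap}_K(w,h):=\Bigl\{x\in K:\ w\cdot x>\sup_{y\in K}w\cdot y-h\Bigr\},\qquad 
v_K(h):=\min_{|w|=1}\mathrm{vol}\,\mathrm{Cap}_K(w,h).
$$

Comparisons of $v_K(h)$ with powers of $h$ always refer to $0<h\le1$.

A *convex body* is a nonempty bounded open convex set. We say that $\Omega$ is *filled by* a convex body $K$ if every $x\in\Omega$ lies in the closure of a congruent copy of $K$ contained in $\Omega$. Bounded Lipschitz domains are filled by a cone, and a convex domain is filled by itself. Two classes of domains will be singled out.

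- $\Omega$ is *smooth* if it is filled by a ball. This includes intervals and all bounded domains with $C^2$ boundary.
- $\Omega$ is *cornered* if it is filled by some convex body and there are $x_0\in\overline\Omega$, a unit vector $w$ and $\eta>0$ with
$$
w\cdot(x_0-x)\ge\eta|x_0-x|\qquad(x\in\Omega).\tag{5}
$$
This includes all convex polytopes.

## 3 Embedding and learning rate analysis

We give the upper bounds first, then the matching lower bounds, and then the consequences for regression.

### 3.1 Sup-norm inequalities from eigenvalues

The first theorem holds for any eigenvalue sequence.

**Theorem 1.** *Let $\Omega$ be filled by $K$. There are constants $C,c>0$, independent of the kernel, such that for every $p>0$ and every integer $m\ge\max\{1,CG(p)\}$,*

$$
\|f\|_\infty^2\le\frac{C}{v_K(c/m)}\|f\|_2^2+\frac{2m}{p}\|f\|_{\mathcal H}^2\qquad(f\in\mathcal H).\tag{6}
$$

*If Assumption 2 holds and $v_K(h)\gtrsim h^\gamma$, then (1) holds with $\alpha=\alpha(\gamma)$.*

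The proof is in Appendix B. It places $m$ translates of a small set along a line. Observing all of them yields information at most $CG(p)\le m$, so one of them adds at most one unit to those on one side of it. Some point of that translate can therefore be predicted from one side only. Stationarity lets us move this point to any position in $\Omega$, however close to the boundary.

Rotation invariance improves the bound.

**Theorem 2.** *Let $k$ be radial.*

*(i) If $\Omega$ is smooth, then $N_\infty(\lambda)\lesssim G(1/\lambda)$ for all $\lambda>0$. Consequently, Assumption 2 is equivalent to (1) with $\alpha=s$.*

*(ii) If $d\ge2$, $\Omega$ is filled by some convex body, and Assumption 2 holds, then (1) holds with $\alpha=\alpha(d/(d-1))$.*

Appendix C contains the proof. By (2), part (i) shows that the maximal and average leverage differ by at most a logarithmic factor, whatever the eigenvalues are. It applies to every stationary kernel on an interval.

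The information bound behind Theorem 1 is useful by itself, since it controls the quantity that governs regret bounds for Gaussian process bandits (Srinivas et al., 2010).

**Proposition 3.** *There is a constant $J$, independent of the kernel, such that for all $n$ and $\sigma>0$,*

$$
\sup_{x_1,\dots,x_n\in\overline\Omega}\log\det\Bigl(I_n+\sigma^{-2}\bigl(k(x_i,x_j)\bigr)_{i,j}\Bigr)\le J\,G(n/\sigma^2).
$$

*For the uniform distribution on the unit cube, one can take $J=2^d$. Under Assumption 2 the right side is $O((n/\sigma^2)^s)$.*

This is proved in Appendix A.

### 3.2 Optimality of the exponents

A simple example shows why a loss can occur. On the unit square, the kernel $\exp(-|x_1+x_2-y_1-y_2|)$ has $s=1/2$. A bump of height one and width $h$ in the variable $x_1+x_2$, placed at the origin, has $\|f\|_2^2\asymp h^2$ and $\|f\|_{\mathcal H}^2\asymp1/h$. Hence (1) requires $\alpha\ge2/3=\alpha(2)$. The next theorem extends this obstruction to all domains and gives a different one for radial kernels.

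**Theorem 4.** *Let $0<s<1$.*

*(i) For every $\Omega$, there is a strictly positive definite stationary kernel with $\mu_j\asymp j^{-1/s}$ that has the following property. For every $\gamma>0$, inequality (1) with $\alpha=\alpha(\gamma)$ implies $v_\Omega(h)\gtrsim h^\gamma$.*

*(ii) If $d\ge2$ and $\Omega$ is cornered, there is a strictly positive definite radial kernel with $\mu_j\asymp j^{-1/s}$ for which (1) fails whenever $\alpha<\alpha(d/(d-1))$.*

**Corollary 5.** *For each class in Table 1, the smallest exponent such that (1) holds for all kernels in the class satisfying Assumption 2 is $\alpha(\gamma)$. If $\Omega$ is any convex body and $\gamma>0$, then (1) holds with $\alpha(\gamma)$ for all stationary kernels satisfying Assumption 2 if and only if $v_\Omega(h)\gtrsim h^\gamma$.*

**Table 1.** The sharp value of $\gamma$.

| domain | radial kernels | stationary kernels |
|---|---|---|
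| interval | $1$ | $1$ |
| smooth, $d\ge2$ | $1$ | $(d+1)/2$ |
| cornered, $d\ge2$ | $d/(d-1)$ | $d$ |

Both statements are proved in Appendix D. The proof also shows that no bounded domain admits $\gamma<(d+1)/2$ for all stationary kernels.

### 3.3 Minimax learning rate

The following bound uses the standard analysis of ridge regression (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). Appendix E proves this version, which allows unbounded targets and $\sigma=0$. The new point is that Theorems 1 and 2 supply its hypothesis (1).

**Theorem 6.** *Suppose that Assumption 2 holds, that (1) holds with $0<\alpha<1$, and that $f^*\in\mathcal F_\beta$ with $0<\beta\le2$. There is a constant $A$ such that the following is true for $0<\delta<1/2$ and $n\ge\max\{2,A\log(n/\delta)\}$. With*

$$
\lambda=\max\Bigl\{(\sigma^2/n)^{\frac1{\beta+s}},\ \bigl(A\log(n/\delta)/n\bigr)^{\frac1\alpha}\Bigr\},
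$$

*we have, with probability at least $1-2\delta$,*

$$
\|\hat f_\lambda-f^*\|_2^2\lesssim\frac1\delta\left[\Bigl(\frac{\sigma^2}n\Bigr)^{\frac\beta{\beta+s}}+\Bigl(\frac{\log(n/\delta)}n\Bigr)^{\frac\beta\alpha}\right].
$$

*The constants here may also depend on $C_1$.*

For the kernels of Theorem 4, no estimator can improve either exponent.

**Theorem 7.** *Let $0<\beta\le1$, and let the noise be $\mathcal N(0,\sigma^2)$ with $0\le\sigma\le1$.*

*(i) Suppose $v_\Omega(h)\asymp h^\gamma$, as holds for the last column of Table 1. For the kernel of Theorem 4(i) there is $c>0$ such that, for all large $n$,*

$$
\inf_{\hat f}\sup_{f^*\in\mathcal F_\beta}P\left(\|\hat f-f^*\|_2^2\ge c\Bigl[(\sigma^2/n)^{\frac\beta{\beta+s}}+n^{-\frac\beta{\alpha(\gamma)}}\Bigr]\right)\ge\frac17,
$$

*where the infimum ranges over all estimators.*

*(ii) For the radial kernel of Theorem 4(ii) and any fixed $\sigma,\varepsilon>0$, the same bound holds with $\gamma=d/(d-1)$ and the last term replaced by $n^{-(1+\varepsilon)\beta/\alpha(\gamma)}$.*

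The proof is in Appendix F. The first term is a lower bound for every kernel with $\mu_j\asymp j^{-1/s}$. Thus, for fixed $\sigma>0$, the worst-case minimax exponent in each cell of Table 1 is $\beta/\max\{\beta+s,\alpha(\gamma)\}$. The classical rate holds for the whole class when

$$
\beta>\alpha(\gamma)-s=\frac{(\gamma-1)s(1-s)}{1-s+\gamma s},
$$

and fails for some kernel when the opposite strict inequality holds. Two cases with $s=1/2$ illustrate this.

1. *Noisy labels.* The threshold for stationary kernels is $0$ on an interval, $1/10$ on a disc and $1/6$ on a square. For radial kernels it drops to $0$ on the disc and remains $1/6$ on the square.
2. *Noise-free labels, $\beta=1$.* Up to logarithms, every stationary kernel on an interval gives error $O(n^{-2})$. The worst-case minimax rate is $n^{-5/3}$ on a disc and $n^{-3/2}$ on a square.

### 3.4 Comparison with existing bounds

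The closest result for arbitrary stationary kernels is due to Avron et al. (2019). On $[0,1]$ they use translation invariance to prove $\tau_\lambda(x)\lesssim N(\lambda)/\min\{x,1-x\}$. Near the endpoints they bound $\tau_\lambda$ by a higher power of $N(\lambda)$. This suffices for their sampling scheme, but it gives (1) only with a multiple of $s$ as the exponent. Theorem 2(i) gives $s$ itself.

Pauwels, Bach and Vert (2018) obtain pointwise asymptotics of the leverage under regularity conditions on the spectral density. These do not control the supremum up to the boundary. Recent spectral estimates for stationary kernels also start from explicit conditions on that density (Takhanov, 2026; Ming and Yu, 2026). We do not require $\nu$ to have a density.

Vakili, Khezeli and Picheny (2021) bound the information gain by $O(n^s\log^{1-s}n)$, assuming uniformly bounded eigenfunctions. That assumption implies (1) with $\alpha=s$, so it is false for the kernels of Theorem 4 when $d\ge2$. Proposition 3 covers these kernels and has no logarithmic factor.

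The numbers $(d+1)/2$ and $d$ also govern Nikol'skii inequalities for algebraic polynomials on smooth domains and polytopes (Ditzian and Prymak, 2016). There the function space is explicit, whereas here it is known only through its symmetry and eigenvalues.

**Table 2.** Guarantees for (1) under Assumption 2.

| source | kernels | domain | exponent |
|---|---|---|---|
| Steinwart et al. (2009) | Sobolev, of order $d/(2s)$ | regular domain | $s$ |
| Zhang et al. (2024) | invariant | whole torus or sphere | index $s$ |
| Avron et al. (2019) | all stationary | interval | a multiple of $s$ |
| this paper | all radial | interval or smooth domain | $s$, sharp |
| this paper | all radial | cornered | $\alpha(d/(d-1))$, sharp |
| this paper | all stationary | smooth, cornered or convex | $\alpha(\gamma)$, sharp |

## 4 Conclusion and Discussion

For stationary kernels on the domains considered here, eigenvalue decay always implies a nontrivial embedding property. The embedding costs nothing on an interval or for radial kernels on smooth domains. In the other cases the boundary causes a loss, which we determined exactly and which also appears in the minimax learning rate.

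Our lower bounds concern the worst kernel in each class, and a particular kernel may do better. A logarithmic factor separates the second terms of Theorems 6 and 7(i). When $\beta<\alpha(\gamma)$, the targets used for that term in Theorem 7 have sup-norms that grow with $n$. The theorem therefore does not address uniformly bounded targets in this range.

## Appendix A. Information of a measure

For a positive trace-class operator $A$, let $F(A)=\log\det(1+A)$. This function is monotone, concave and continuous in trace norm. It satisfies

$$
\log(1+\operatorname{tr}A)\le F(A)\le\operatorname{tr}A
$$

and

$$
F(A+B)-F(A)=F\bigl((1+A)^{-1/2}B(1+A)^{-1/2}\bigr)\le F(B).\tag{7}
$$

For a finite measure $\rho$ on $\mathbb R^d$, define

$$
C_\rho=\int k_x\otimes k_x\,d\rho(x),\qquad I(\rho)=F(C_\rho).
$$

Then $\langle f,C_\rho f\rangle_{\mathcal H}=\int f^2d\rho$, and $I$ is monotone, concave and subadditive. The operators $C_\Pi$ and $T$ have the same nonzero eigenvalues, so $I(p\Pi)=G(p)$. Translations act unitarily on $\mathcal H$, so $I$ is translation invariant. For radial $k$, all rigid motions act unitarily.

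The first lemma adapts the averaging argument of optimal design theory (Kiefer, 1959).

**Lemma 8.** *For every $\Delta>0$ there is a constant $J$, independent of $k$, such that $I(\rho)\le JG(p)$ for every measure $\rho$ of mass $p$ supported in an axis-parallel cube of side $\Delta$.*

*Proof.* Fix an axis-parallel cube $Q\subset\Omega$ of side $\ell$, and let $U$ be the uniform distribution on $Q$. The convolution $\rho*U$ is an average of translates of $\rho$. Jensen's inequality therefore gives $I(\rho)\le I(\rho*U)$.

This convolution has density at most $p/\ell^d$. Up to a null set, its support is covered by $J_0=\lceil1+\Delta/\ell\rceil^d$ translates of $Q$. Hence $I(\rho*U)\le J_0I(pU)$. Finally, $U\le\Pi/(\pi_-\ell^d)$ and $\pi_-\ell^d\le1$, so concavity gives $I(pU)\le G(p)/(\pi_-\ell^d)$. ∎

Proposition 3 is the case $\rho=\sigma^{-2}\sum_i\delta_{x_i}$. For the uniform distribution on the unit cube, take $\Delta=\ell=\pi_-=1$.

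The second lemma converts a small increment of information into a pointwise bound. This link is classical in prediction theory and filtering (Grenander and Szegő, 1958; Duncan, 1970).

**Lemma 9.** *Let $\rho$ and $\rho'$ be finite measures, where $\rho'$ has mass $q>0$ and is concentrated on a set $L$. Put $a=I(\rho+\rho')-I(\rho)$. Then there is $z\in L$ such that*

$$
f(z)^2\le\frac{e^a-1}{q}\Bigl(\|f\|_{\mathcal H}^2+\int f^2d\rho\Bigr)\qquad\text{for all }f\in\mathcal H .
$$

*Proof.* Let $B=1+C_\rho$. By (7) and the lower bound on $F$,

$$
\int\langle k_z,B^{-1}k_z\rangle_{\mathcal H}\,d\rho'(z)=\operatorname{tr}\bigl(B^{-1/2}C_{\rho'}B^{-1/2}\bigr)\le e^a-1 .
$$

Choose $z\in L$ at which the integrand is at most $(e^a-1)/q$. The Cauchy–Schwarz inequality gives $f(z)^2\le\langle k_z,B^{-1}k_z\rangle_{\mathcal H}\langle f,Bf\rangle_{\mathcal H}$. ∎

## Appendix B. Proof of Theorem 1

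We need a form of the known comparison between Macbeath regions and caps (Bárány and Larman, 1988). A short proof is included.

**Lemma 10.** *Let $K$ be a convex body and $y\in K$. There is a convex body $M=-M$ with $y+M\subset K$ and*

$$
\mathrm{vol}(M)\ge(2/d)^d\,v_K(\operatorname{dist}(y,\partial K)).
$$

*Proof.* Assume $y=0$. The polar set $K^\circ=\{w:w\cdot x\le1\text{ for all }x\in K\}$ is compact and has nonempty interior. Choose $w_1,\dots,w_d\in K^\circ$ maximizing $V=|\det(w_1,\dots,w_d)|$. By Cramer's rule, every $w\in K^\circ$ equals $\sum_it_iw_i$ with all $|t_i|\le1$. By the bipolar theorem, the open set

$$
M=\Bigl\{x:\sum_i|w_i\cdot x|<1\Bigr\}
$$

is therefore contained in $K$. Its volume is $2^d/(d!\,V)$.

The set $\{x\in K:\sum_iw_i\cdot x>0\}$ is a cap of depth at least $\operatorname{dist}(0,\partial K)$. It lies in the simplex defined by $w_i\cdot x\le1$ for all $i$ and $\sum_iw_i\cdot x\ge0$. That simplex has volume $d^d/(d!\,V)$, which proves the claim. ∎

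*Proof of Theorem 1.* Fix $x\in\Omega$. Replacing $K$ by a congruent copy, assume $x\in\overline K$ and $K\subset\Omega$. Let $\Delta$ be the diameter of $K$, and let $B(o,r)$ be a largest open ball in $K$.

*Step 1 (A row of disjoint sets).* Choose $x_0\in\partial K$ with $x\in[x_0,o]$. Put

$$
e=\frac{o-x_0}{|o-x_0|},\qquad u=\frac{r}{2m}\,e,\qquad y=x_0+u,\qquad o'=o+re\in\overline K .
$$

By convexity, $\operatorname{dist}(y,\partial K)\ge r|u|/|o-x_0|\ge c/m$ with $c=r^2/(2\Delta)$. Let $M$ be the set given by Lemma 10 at $y$. Since $y-u=x_0\notin K$, we have $u\notin M$.

For $1\le j\le m$, the point $x+ju$ lies on $[y,o']$ at distance at least $r/2$ from $o'$. It thus equals $ty+(1-t)o'$ for some $t\ge\kappa:=r/(2\Delta)$. Convexity gives

$$
x+ju+\kappa M\subset K\qquad(1\le j\le m).\tag{8}
$$

Let $L=\frac\kappa2M$. Then $L-L=\kappa M$ and $\mathrm{vol}(L)\gtrsim v_K(c/m)$. The sets $L+ju$, $j\in\mathbb Z$, are pairwise disjoint, because $M$ contains no nonzero integer multiple of $u$.

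*Step 2 (A small increment).* Let $\rho_j$ be the uniform measure of mass $p/m$ on $L+ju$. Put $I_j=I(\rho_1+\dots+\rho_j)$ and $I_0=0$. By (8) and Lemma 8, $I_m\le JG(p)\le m$, provided $C\ge J$. Hence some $0\le j<m$ satisfies $I_{j+1}-I_j\le1$. Translation invariance rewrites this as

$$
I(\rho_0+\rho_1+\dots+\rho_j)-I(\rho_1+\dots+\rho_j)\le1 .
$$

Lemma 9 now provides $z\in L$ such that every $g\in\mathcal H$ satisfies

$$
g(z)^2\le\frac{2m}p\|g\|_{\mathcal H}^2+\frac2{\mathrm{vol}(L)}\sum_{i=1}^m\int_{L+iu}g^2 .
$$

Apply this to $g=f(\cdot+x-z)$, which has the same RKHS norm as $f$. The integrals become integrals of $f^2$ over the sets $x+iu+L-z$. These sets are disjoint and, by (8), contained in $\Omega$. The sum is therefore at most $\|f\|_2^2/\pi_-$. This proves (6).

*Step 3 (Optimization).* By (3), for each integer $m\ge1$ we may take $p$ to be a small constant times $m^{1/s}$. Then (6) gives

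$$
\|f\|_\infty^2\lesssim m^\gamma\|f\|_2^2+m^{1-1/s}\|f\|_{\mathcal H}^2\qquad(m=1,2,\dots).\tag{9}
$$

If $\|f\|_2=0$, then $f$ vanishes on $\Omega$. Otherwise $t=\|f\|_{\mathcal H}^2/\|f\|_2^2\ge1$. Taking $m=\lceil t^{1/(\gamma+1/s-1)}\rceil$ yields $\|f\|_\infty^2\lesssim t^{\alpha(\gamma)}\|f\|_2^2$, which is (1). ∎

## Appendix C. Proof of Theorem 2

*Part (i).* Let $\Omega$ be filled by a ball of radius $2r$, and put $B=B(0,r)$. Let $\rho$ be $\lambda^{-1}$ times Lebesgue measure on $B$. A translate of $B$ lies in $\Omega$, so

$$
I(\rho)\le G\bigl(1/(\pi_-\lambda)\bigr)\lesssim G(1/\lambda).
$$

Choose an integer $m\ge\max\{1,I(\rho)\}$ and divide $B$ into $m$ concentric shells of equal volume. Add the restrictions of $\rho$ to these shells one at a time, starting from the center. Some shell increases the information by at most $I(\rho)/m\le1$. Apply Lemma 9 to that shell, using $e^a-1\le2a$ for $0\le a\le1$. The earlier shells lie closer to the origin than any point of the chosen one, so we obtain $z\in B$ with

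$$
g(z)^2\le\frac{2I(\rho)}{\mathrm{vol}(B)}\Bigl(\lambda\|g\|_{\mathcal H}^2+\int_{B(0,|z|)}g^2\Bigr)\qquad(g\in\mathcal H).\tag{10}
$$

Now let $x\in\Omega$ lie in the closure of $B(o,2r)\subset\Omega$. Let $o'$ be the point reached by moving distance $|z|$ from $x$ in the direction of $o$, or in any direction if $x=o$. Since $|z|\le r$, we have $|o'-o|\le2r-|z|$. Thus $B(o',|z|)\subset\Omega$.

Choose a rigid motion $S$ with $S(0)=o'$ and $S(z)=x$. Applying (10) to $g=f\circ S$ gives $f(x)^2\lesssim G(1/\lambda)\|f\|_\lambda^2$. The stated equivalence follows from (3), (4) and the remark after (4).

*Part (ii).* Put $b=(d-1)(1/s-1)$.

*Step 1 (The tail of the spectral measure).* We claim that

$$
\nu(|\xi|\ge R)\lesssim R^{-b}\qquad(R>0).\tag{11}
$$

Since $\nu$ has mass at most one, it suffices to consider large $R$. Let $\nu'$ be the restriction of $\nu$ to $\{|\xi|\ge R\}$, let $a$ be its mass, and let $T'\preceq T$ be the corresponding integral operator. Then $\operatorname{tr}T'=a$. The measure $\nu'$ is a mixture of uniform measures on spheres of radius at least $R$. Every unit ball therefore has $\nu'$-mass $\lesssim aR^{1-d}$.

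For $g\in L_2(\Pi)$, let $\tilde g(\xi)=\int e^{-i\xi\cdot x}g(x)\,d\Pi(x)$. Fix a smooth compactly supported function $\chi$ equal to one on $\Omega$. Then $\tilde g$ is a constant multiple of $\tilde g*\hat\chi$, so $|\tilde g|^2\lesssim|\tilde g|^2*|\hat\chi|$. The rapid decay of $\hat\chi$ and Plancherel's theorem give

$$
\langle g,T'g\rangle=\int|\tilde g|^2d\nu'\lesssim\Bigl(\sup_\zeta\int|\hat\chi(\xi-\zeta)|\,d\nu'(\xi)\Bigr)\int|\tilde g(\zeta)|^2d\zeta\lesssim aR^{1-d}\|g\|_2^2 .
$$

Bound the first $j$ eigenvalues of $T'$ by this operator norm and the remaining ones by those of $T$. We obtain

$$
a\le C'j\,aR^{1-d}+C'j^{1-1/s}.
$$

The choice $j=\lfloor R^{d-1}/(2C')\rfloor$ proves (11).

*Step 2 (Finite differences).* Fix an integer $r>b/2$. By the reproducing property and (11), for $u\ne0$,

$$
\begin{aligned}
\Bigl|\sum_{j=0}^r(-1)^j\binom rjf(x+ju)\Bigr|^2
&\le\|f\|_{\mathcal H}^2\int|1-e^{i\xi\cdot u}|^{2r}d\nu(\xi)\\
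&\lesssim\|f\|_{\mathcal H}^2\int_0^1t^{2r-1}\,\nu\bigl(|\xi|\ge t/|u|\bigr)\,dt
\lesssim|u|^b\|f\|_{\mathcal H}^2 .
\end{aligned}
$$

Let $x\in\overline K$, where $K\subset\Omega$ is a copy of the filling body, and let $0<h\le1$. Take $u$ uniform on $\frac hr(K-x)$. For $1\le j\le r$, the point $x+ju$ lies in $K$ and has density $\lesssim h^{-d}$. Isolating the term $j=0$ and averaging over $u$ gives

$$
f(x)^2\lesssim h^{-d}\|f\|_2^2+h^b\|f\|_{\mathcal H}^2 .
$$

With $h=m^{-1/(d-1)}$, this is (9) for $\gamma=d/(d-1)$. Step 3 of Appendix B completes the proof. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

Both kernels are sums of one component per scale. We control their eigenvalues by cutting the spectral measure into pieces of bounded diameter, in the manner of Birman and Solomyak (1977).

**Lemma 11.** *For $l\ge0$ and $D_l=2^l$, let $\nu_l$ be a symmetric measure of mass $\lesssim D_l^{1-1/s}$. Suppose that $\nu_l$ is a countable sum of pieces, each supported in a set of diameter at most $\sqrt d$, whose masses $a_{l,i}$ satisfy*

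$$
\sum_ia_{l,i}^{s/2}\lesssim D_l^{1/2}.
$$

*Let $\mathcal H_l$ be the RKHS associated with $\nu_l$. Then there is a strictly positive definite stationary kernel with $k(x,x)=1$ and $\mu_j\asymp j^{-1/s}$ such that $\|f\|_{\mathcal H}\lesssim\|f\|_{\mathcal H_l}$ for all $l$ and all $f\in\mathcal H_l$. It is radial if every $\nu_l$ is rotation invariant.*

*Proof.* For a finite measure $\nu'$, let $T_{\nu'}=\int e_\xi\otimes e_\xi\,d\nu'(\xi)$ act on complex $L_2(\Pi)$, where $e_\xi(x)=e^{i\xi\cdot x}$.

Consider one piece $\nu'$ of mass $a$, and fix $\xi_0$ in its support. Let $V_r$ be the space of polynomials of degree less than $r$ multiplied by $e_{\xi_0}$. Its dimension is at most $r^d$. By Taylor's formula, every $e_\xi$ with $\xi$ in the support is within $C^r/r!$ of $V_r$, where $C$ depends only on $\Omega$. The min–max principle bounds the eigenvalues of $T_{\nu'}$ of index greater than $r^d$ by $a(C^r/r!)^2$. All its eigenvalues are at most $a$. Since $\log(1+t)\le(2/s)t^{s/2}$, it follows that

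$$
F(pT_{\nu'})\lesssim(pa)^{s/2}.
$$

By subadditivity and the trace bound,

$$
F(pT_{\nu_l})\lesssim\min\{p^{s/2}D_l^{1/2},\ pD_l^{1-1/s}\}.
$$

Sum the first bound over $D_l\le p^s$ and the second over $D_l>p^s$. Both series are geometric, and we get $F(pT_{\sum_l\nu_l})\lesssim p^s$.

Add to $\sum_l\nu_l$ the Matérn spectral measure $(1+|\xi|^2)^{-d/(2s)}d\xi$, and normalize the total mass to one. The Matérn kernel is radial and strictly positive definite. Its eigenvalues are $\asymp j^{-1/s}$ on cubes (Widom, 1963), and hence under $\Pi$ by monotonicity of $C_\rho$ in $\rho$. Subadditivity and (3) give $\mu_j\lesssim j^{-1/s}$ for the sum, and the Matérn component gives the reverse bound. The norm comparison holds because adding a kernel cannot increase the RKHS norm of a function. ∎

*Proof of Theorem 4(i).* Fix an integer $r>1/s$. For $D=D_l$, choose $w_l$ attaining $v_\Omega(1/D)$. Let $\nu_l$ be the image of

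$$
D^{-1/s}(1+t^2/D^2)^{-r}\,dt
$$

under $t\mapsto tw_l$. Its mass is a constant times $D^{1-1/s}$. The piece with $t\in[i,i+1)$ has mass $a_{l,i}\lesssim D^{-1/s}(1+|i|/D)^{-2r}$. Since $rs>1$, we have $\sum_ia_{l,i}^{s/2}\lesssim D^{1/2}$. Let $k$ be the kernel provided by Lemma 11.

The kernel of $\nu_l$ is $D^{1-1/s}k_0(Dw_l\cdot(x-y))$, where $k_0$ is a fixed kernel whose RKHS is the Sobolev space of order $r$ on $\mathbb R$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. Define

$$
f_l(x)=\psi\Bigl(D\bigl(w_l\cdot x-\sup_{y\in\Omega}w_l\cdot y\bigr)\Bigr).
$$

On $\Omega$, this function vanishes outside $\mathrm{Cap}_\Omega(w_l,1/D)$. Moreover,

$$
\|f_l\|_\infty=1,\qquad\|f_l\|_{\mathcal H}^2\lesssim D^{1/s-1},\qquad\pi_-v_\Omega\bigl(\tfrac1{2D}\bigr)\le\|f_l\|_2^2\le\pi_+v_\Omega\bigl(\tfrac1D\bigr).\tag{12}
$$

If (1) holds with $\alpha=\alpha(\gamma)$, then $1\lesssim v_\Omega(1/D)^{1-\alpha}D^{(1/s-1)\alpha}$. Since $(1/s-1)\alpha/(1-\alpha)=\gamma$, this says $v_\Omega(h)\gtrsim h^\gamma$ for dyadic $h$. Monotonicity extends it to all $0<h\le1$. ∎

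*Proof of Theorem 4(ii).* Let $D=D_l$, $R=D^{1/(d-1)}$ and $\gamma=d/(d-1)$. Let $\nu_l$ be the uniform measure of mass $D^{1-1/s}$ on the sphere of radius $R$. This sphere meets $O(D)$ unit lattice cubes, so Hölder's inequality gives

$$
\sum_ia_{l,i}^{s/2}\lesssim D^{1-s/2}\bigl(D^{1-1/s}\bigr)^{s/2}=D^{1/2}.
$$

Let $k$ be the radial kernel provided by Lemma 11.

We construct a wave that focuses at the corner along directions that miss the domain. Take $x_0,w,\eta$ from (5), and let $d\omega$ be the uniform probability measure on the unit sphere. Choose a smooth $\psi\ge0$ on the sphere, supported in $\{|\omega\cdot w|\le\eta/2\}$, with $\int\psi\,d\omega=1$. Put

$$
f_l(x)=\int\psi(\omega)\cos\bigl(R\,\omega\cdot(x-x_0)\bigr)\,d\omega .
$$

Then $\|f_l\|_{\mathcal H_l}^2\le D^{1/s-1}\int\psi^2d\omega$. Also $f_l(x_0)=1$, and $f_l\ge1/2$ on $B(x_0,1/R)$.

For $x\in\Omega$, the direction $\theta=(x-x_0)/|x-x_0|$ satisfies $|\theta\cdot w|\ge\eta$. The only critical points of $\omega\mapsto\omega\cdot\theta$ on the sphere are $\pm\theta$. They are at distance at least $\eta/2$ from the support of $\psi$. Repeated integration by parts (Stein, 1993, Chapter VIII) therefore gives, for every $q>0$,

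$$
|f_l(x)|\le C_q(1+R|x-x_0|)^{-q}\qquad(x\in\Omega).\tag{13}
$$

Since $\Omega$ is filled by a convex body, $\mathrm{vol}(\Omega\cap B(x_0,1/R))\gtrsim R^{-d}$. Altogether,

$$
\|f_l\|_\infty=1,\qquad\|f_l\|_{\mathcal H}^2\lesssim D^{1/s-1},\qquad\|f_l\|_2^2\asymp R^{-d}=D^{-\gamma}.\tag{14}
$$

Substituting into (1) and letting $l\to\infty$ forces $\alpha\ge\alpha(\gamma)$. ∎

*Proof of Corollary 5.* A ball has $v_K(h)\asymp h^{(d+1)/2}$. Every convex body has $v_K(h)\gtrsim h^d$, because a cap of depth $h$ contains a homothetic copy of $K$ with ratio $\gtrsim h$. Theorems 1 and 2 thus give all the upper bounds.

For any bounded $\Omega$, take a point of $\overline\Omega$ farthest from the origin. The caps of $\Omega$ in its direction lie in caps of the same depth of a fixed ball. Hence $v_\Omega(h)\lesssim h^{(d+1)/2}$. Under (5), we have $\mathrm{Cap}_\Omega(w,h)\subset B(x_0,h/\eta)$, so $v_\Omega(h)\lesssim h^d$.

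Theorem 4(i) now shows that the last column of Table 1 is sharp. Combined with Theorem 1, it also shows that $v_\Omega(h)\asymp h^\gamma$ in those cases. The radial column is sharp by Theorem 4(ii) and because $\alpha\ge s$ for the Matérn kernel. The statement on convex bodies is Theorem 1 with $K=\Omega$, together with Theorem 4(i). ∎

## Appendix E. Proof of Theorem 6

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. If $X_1,\dots,X_n$ are independent $m\times m$ matrices with $0\preceq X_i\preceq bI_m$ and $\mathrm EX_i=I_m$, then $n^{-1}\sum_iX_i\succeq I_m/2$ with probability at least $1-me^{-n/(8b)}$.

*Step 1 (Comparison of norms).* Write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$, and take $A\ge1$. Let $m\ge0$ be the smallest integer with $C_1^2\mu_{m+1}^{1-\alpha}\le\lambda$. Since $\lambda\ge n^{-1/\alpha}$, Assumption 2 gives $m\le n^C$ for a constant $C$.

Split $f=f_1+f_2$, where $f_1$ is the projection in $\mathcal H$ onto the first $m$ eigenvectors of $C_\Pi$. The two parts are also orthogonal in $L_2(\Pi)$. By (1),

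$$
\|f_2\|_\infty^2\le C_1^2\mu_{m+1}^{1-\alpha}\|f_2\|_{\mathcal H}^2\le\lambda\|f_2\|_{\mathcal H}^2 .
$$

The quadratic forms $f_1\mapsto f_1(x_i)^2+\lambda\|f_1\|_{\mathcal H}^2$ have mean $\|f_1\|_\lambda^2$. They are at most $b\|f_1\|_\lambda^2$, where

$$
b=N_\infty(\lambda)+1\le\frac{(C_1^2+1)\,n}{A\log(n/\delta)} .
$$

For sufficiently large $A$, the Chernoff inequality shows that, with probability at least $1-\delta$, every $f_1$ satisfies $\|f_1\|_\lambda^2\le2\|f_1\|_n^2+2\lambda\|f_1\|_{\mathcal H}^2$. We also have $\|f_1\|_n^2\le2\|f\|_n^2+2\lambda\|f_2\|_{\mathcal H}^2$ and $\|f_2\|_\lambda^2\le2\lambda\|f_2\|_{\mathcal H}^2$. On this event, therefore,

$$
\|f\|_\lambda^2\le6\bigl(\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2\bigr)\qquad(f\in\mathcal H).\tag{15}
$$

*Step 2 (Bias and variance).* Let $f_\lambda$ minimize $\|f-f^*\|_2^2+\lambda\|f\|_{\mathcal H}^2$. Expanding in eigenfunctions gives

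$$
\|f_\lambda-f^*\|_2^2\le\sup_{t\ge0}\frac{\lambda^2t^\beta}{(t+\lambda)^2}\le\lambda^\beta .
$$

Define the centered linear functional

$$
Z(g)=\frac1n\sum_i(y_i-f_\lambda(x_i))g(x_i)-\mathrm E\bigl[(y_1-f_\lambda(x_1))g(x_1)\bigr],
$$

and let $\|Z\|$ be its dual norm with respect to $\|\cdot\|_\lambda$. For $g=\hat f_\lambda-f_\lambda$, the two sets of normal equations give $\|g\|_n^2+\lambda\|g\|_{\mathcal H}^2=Z(g)$. Thus (15) implies $\|g\|_2\le6\|Z\|$. By independence,

$$
\mathrm E\|Z\|^2\le\frac1n\mathrm E\bigl[(y_1-f_\lambda(x_1))^2\tau_\lambda(x_1)\bigr]\le\frac{\sigma^2N(\lambda)+N_\infty(\lambda)\lambda^\beta}n\lesssim\lambda^\beta .
$$

The last step uses (2), (3) and the choice of $\lambda$. Markov's inequality and the triangle inequality finish the proof. ∎

## Appendix F. Proof of Theorem 7

It suffices to prove the bound for each of the two terms separately.

*The first term.* This is Assouad's argument (Tsybakov, 2009). Assume $\sigma>0$, and put $a^2=\sigma^2/(4n)$ and $m=\lfloor c'(n/\sigma^2)^{s/(\beta+s)}\rfloor$. Since $\mu_j\gtrsim j^{-1/s}$, all functions $a\sum_{j\le m}\pm\phi_j$ belong to $\mathcal F_\beta$ when $c'$ is small.

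Changing one sign changes the law of the sample by Kullback–Leibler divergence $1/2$, and hence by total variation at most $1/2$. Under uniformly random signs, the sign of $\langle\hat f,\phi_j\rangle$ is therefore wrong with probability at least $1/4$. The number of wrong signs is at most $m$ and has mean at least $m/4$, so it is at least $m/8$ with probability at least $1/7$. In that case,

$$
\|\hat f-f^*\|_2^2\ge ma^2/8\gtrsim(\sigma^2/n)^{\beta/(\beta+s)} .
$$

*The second term.* Any $f\in\mathcal H$ has an expansion $f=\sum_jc_j\phi_j$ in $L_2(\Pi)$ with $\sum_jc_j^2/\mu_j\le\|f\|_{\mathcal H}^2$. Hölder's inequality gives $\sum_jc_j^2\mu_j^{-\beta}\le\|f\|_2^{2(1-\beta)}\|f\|_{\mathcal H}^{2\beta}$. For the functions $f_l$ of Appendix D, define

$$
g_l=\frac{f_l}{\|f_l\|_2^{1-\beta}\|f_l\|_{\mathcal H}^\beta}.
$$

Then $\pm g_l\in\mathcal F_\beta$. By (12) or (14),

$$
\|g_l\|_2^2\gtrsim D_l^{-(\gamma+1/s-1)\beta}=(D_l^\gamma)^{-\beta/\alpha(\gamma)}.\tag{16}
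$$

Every function is at distance at least $\|g_l\|_2$ from one of $\pm g_l$.

For part (i), choose $l$ with $D_l^\gamma\asymp n$ and $\pi_+v_\Omega(1/D_l)\le1/(2n)$. With probability at least $1/2$, no input falls in the cap that supports $g_l$. On this event the data have the same law under $g_l$ and $-g_l$. For one of these targets, the error is thus at least $\|g_l\|_2$ with probability at least $1/4$. Now apply (16).

For part (ii), choose $l$ with $R^d=D_l^\gamma\asymp n^{1+\varepsilon}$. For a small constant $c''$, with probability at least $1/2$ no input lies within distance $c''n^{-1/d}$ of $x_0$. Since $\|f_l\|_{\mathcal H}\ge\|f_l\|_2$, we have $|g_l|\lesssim R^{d/2}|f_l|$. On this event, (13) with $q$ sufficiently large gives $|g_l(x_i)|\le1/n$ for all $i$ and all large $n$.

Conditionally on such inputs, the laws of the labels under $\pm g_l$ have divergence at most $2/(n\sigma^2)$. Their total variation distance is then at most $1/3$ for large $n$. For one of the two targets, the error is at least $\|g_l\|_2$ with probability at least $\frac12\cdot\frac12\cdot\frac23=\frac16$. Inequality (16) completes the proof. ∎
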